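# Kolmogorov Widths Determine the Communication Cost of Distributed Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labeled data streams are collected at $M$ sites, pooling them lowers the regret per site from order $\sqrt{dT}$ to order $\sqrt{dT/M}$, where $T$ is the horizon and $d$ is the VC dimension. We determine how much communication this gain requires, for every VC class and every context distribution, with no assumption on the labels. Let $D(\delta)$ be the least dimension of a linear space that approximates every classifier to mean squared error $\delta$, and let $\Gamma(m)=\max_{\delta\ge 1/m}m\delta D(\delta)$. For a fixed class, $m\le M$, and any horizon above a polynomial threshold, we prove that regret $\sqrt{T/m}$ costs $\Gamma(m)$ units of communication, up to logarithmic factors in both quantities. None of these factors depends on $T$. The upper bound allows the streams to have different, unknown distributions. The lower bound holds for fully interactive protocols, even on identically distributed streams. In particular, every VC class can be learned at the centralized rate with communication that does not grow with the amount of data. In $\mathbb R^p$, the cost is $\tilde\Theta(M)$ for decision trees of bounded size and $\tilde\Theta(M^p)$ for linear classifiers.

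## I. Introduction

Intrusion detectors, sensor networks and hospitals collect labeled data at many locations, and the volume of this data often rules out moving it to one place. Each location can learn from its own stream, but it then gives up the accuracy that the other streams could provide. A basic question in distributed data mining is how much the locations must communicate to recover this accuracy.

Tekin and van der Schaar [1] formulated distributed classification as an online problem. Their learners receive different streams and use context information to decide how each instance should be classified. They proved a sublinear regret bound for an algorithm that partitions the context space into hypercubes. In [2] they asked for lower bounds, and whether decentralization creates a gap in regret. In this paper we study that gap for an arbitrary class of classification schemes, taking communication to be the scarce resource.

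We show that the gap is governed by the Kolmogorov widths of the class, which measure how well linear spaces approximate it. From them we define a number $\Gamma(m)$ and prove two theorems.

- With about $\Gamma(m)$ units of communication, the learners do as well as if each had $m$ times more data (Theorem 1).
- With $\Gamma(m)$ bits they cannot do substantially better, whatever protocol they use (Theorem 2).

Since $\Gamma(m)$ is finite for every VC class, the gap can always be closed by an amount of communication that stays bounded as $T\to\infty$. Earlier bounds for general classes and arbitrary labels grow polynomially with $T$. The VC dimension alone does not determine the amount. Axis-parallel partitions of the context space need only polylogarithmically many bits per learner, while a single oblique split in $\mathbb R^p$ needs about $M^{p-1}$.

The main idea of the algorithm is that a learner never describes its data. It describes only a possible value of its *sampling error*, namely the value that best reconciles its data with the current common classifier. Sampling error is compressible even when the data is not, and the widths say by how much.

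Section II reviews earlier work and Section III gives the model. The algorithm is analyzed in Section IV, and the lower bound is proved in Section V. Section VI evaluates the bounds for specific classes, and Section VII concludes. The standard results that we use are listed in the Appendix as (F1)–(F6).

## II. Related Work

Two lines of research are relevant: distributed learning of general classes, and estimation under communication constraints.

Balcan et al. [3] and Daumé et al. [4] showed that a VC class can be learned from noiseless distributed data to error $\varepsilon$ with communication logarithmic in $1/\varepsilon$. With noise, similar costs are possible if the error may exceed the optimum by a constant factor [3], [5]. The closest work that competes with the optimum itself is by Kane et al. [6]; see also [7]. For two parties with arbitrary data who must output one classifier, they prove an upper bound $\tilde O_d(\varepsilon^{-2d/(d+1)})$, and a lower bound $\tilde\Omega(1/\varepsilon)$ for one class. At the statistical accuracy $\varepsilon\approx T^{-1/2}$, both are polynomial in $T$. Their lower bound does not apply here, because each online learner may use its own classifier, as in [1] and in collaborative learning [8]. Regret–communication trade-offs have also been studied for finitely many experts [9], and for multi-armed and linear bandits [10].

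In estimation, tight communication bounds are known for particular models, including means, sparse signals, correlations and smooth regression functions [11]–[16]. When few bits are sent about each example, learnability is tied to statistical queries [17]. Our lower bound follows the planted-direction approach of [12]–[14], and it uses a small-set inequality of the kind used in [15]. What is new is a single quantity that gives matching bounds for every class. Table I summarizes the comparison.

| | [3], [5] | [6] | [11]–[16] | This work |
|---|---|---|---|---|
| Class | general | general | specific models | general |
| Benchmark | constant × optimum | optimum | model parameter | optimum |
| Output | common | common | common | one per learner |
| Dependence of cost on data size | polylogarithmic | polynomial | model dependent | none |
| Tight for each class | no | no | n/a | yes |

*Table I. Comparison with related work on learning from noisy distributed data.*

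Several tools are borrowed. Approximate dimension was used in [18] to study the limits of kernel methods. Our local step resembles safe policy improvement [19] and personalization through Moreau envelopes [20]. We also use the randomized Kaczmarz method [21], randomized multilevel estimation [22] and Hedge [23].

## III. Problem Formulation

There are $M\ge2$ learners and time slots $t=1,\dots,T$. Each slot has four steps: (i) a context $x_i(t)\in\mathcal X$ arrives at each learner $i$; (ii) the learner predicts a label; (iii) the true label $y_i(t)\in\{-1,1\}$ is shown to that learner only; (iv) the learners may communicate. The context includes everything that a classifier may read.

The pairs $(x_i(t),y_i(t))$ are independent, and those of learner $i$ have an unknown law $P_i$ with context marginal $\nu_i$. The laws $P_1,\dots,P_M$ are arbitrary.

The learners know a class $\mathcal H$ of *classification schemes* $h:\mathcal X\to\{-1,1\}$. For example, a scheme may partition the context space and assign a classification function to each region. Unlike in [1], every learner can evaluate every scheme at no cost.

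**Assumption 1.** $\mathcal H$ has VC dimension $d<\infty$ and contains the two constant classifiers.

Let $d^*\ge1$ bound the dual VC dimension. One can always take $d^*<2^{d+1}$. We make the usual measurability assumptions. The letter $c$ denotes positive absolute constants whose value may change, and logarithms are natural.

Communication is by broadcast, and the learners share random coins. One unit of communication is a bit or an observed context. Earlier broadcasts and the shared coins determine who transmits next, when, and which context is published, if any. The value of a bit may depend on everything its sender has seen. The *cost* of a protocol is the expected total number of units.

### A. Optimal Classification with Complete Information

For $f:\mathcal X\to[-1,1]$, let $\mu_i(f)=E_{P_i}[yf(x)]$. If learner $i$ predicts $1$ with probability $(1+f(x))/2$, its accuracy is $(1+\mu_i(f))/2$. The benchmark is the scheme that a central planner with knowledge of all the laws would select. Its value is
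$$\mu^*=\sup_{h\in\mathcal H}\bar\mu(h),\qquad \bar\mu=\frac1M\sum_i\mu_i .$$
Suppose that the accuracies given the context are common to the learners, as in [1], and that $\mathcal H$ contains the pointwise best choice. Then this scheme is optimal for every learner at once.

### B. The Regret of Learning

Let $f_{i,t}:\mathcal X\to[-1,1]$ be the rule that learner $i$ fixes before slot $t$. The regret per learner is
$$R(T)=\frac1{2M}\sum_{i=1}^M\sum_{t=1}^T\big(\mu^*-\mu_i(f_{i,t})\big).$$
We measure performance by $E[R(T)^+]$, so that lucky runs cannot offset bad ones. When the streams have the same law and the rules are mixtures of schemes, $R(T)\ge0$ and this is the ordinary expected regret.

Even unlimited communication leaves regret at least $c\sqrt{T/M}$. This follows from the usual two-point argument with label bias $\pm c/\sqrt{MT}$.

### C. The Width of a Class

Let $D_\nu(\delta)$ be the least dimension of a subspace $V\subseteq L^2(\nu)$ such that $\operatorname{dist}(h,V)^2\le\delta$ for all $h\in\mathcal H$. This is the inverse of the sequence of squared Kolmogorov widths. For $m=2^J$ with $J\ge1$, define
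$$\Gamma_\nu(m)=\max_{1\le j\le J}\;m\,2^{-j}D_\nu(2^{-j}).\tag{1}$$
To interpret (1), consider a component of squared norm $\delta$. It must be averaged over $m\delta$ learners to reduce its variance to $1/m$, and describing it takes $D_\nu(\delta)$ numbers.

We have $D_\nu(1/2)\ge1$. The span of a cover from (F1) gives $D_\nu(\delta)\le(c/\delta)^d$. Hence
$$m/2\le\Gamma_\nu(m)\le(cm)^d.\tag{2}$$

## IV. A Distributed Algorithm with Bounded Communication

The algorithm *Report and Refine* (RaR) is given in Fig. 1. Its inputs are $T$, $m=2^J$ and a number $\Gamma\ge\max_i\Gamma_{\nu_i}(m)$. By (2), a valid $\Gamma$ is available without any knowledge of the streams. Set
$$b=\Gamma/m,\qquad t_0=c_1dmJ,\qquad L=c_2dJ,\qquad Q=6mJ,$$
where $c_1$, and then $c_2\ge c_1$, are sufficiently large absolute integers. Throughout this section we assume that
$$T\ge\Gamma m^3L.\tag{3}$$

**The cover.** In each of the first $t_0$ slots, a uniformly random learner publishes its context. These contexts are i.i.d. from $\bar\nu=\frac1M\sum_i\nu_i$. By a fixed rule, the learners pick one scheme for each labeling that $\mathcal H$ induces on them. Call the resulting set $\mathcal G$, and let $g_h\in\mathcal G$ be the scheme with the same labeling as $h$. By (F1) and (F3),
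$$\log|\mathcal G|\le cdJ\le L,\qquad E\,\bar\nu(h\ne g_h)\le1/m\quad\text{for each }h\in\mathcal H.\tag{4}$$

**Local scores.** Later slots are grouped into epochs. In an epoch each learner uses $n\ge T/m$ of its examples, all independent of $\mathcal G$. By (2) and (3), $n\ge bm^3L\ge m^2L$. Let $\hat\mu_i$ and $\hat\nu_i$ be the empirical versions of $\mu_i$ and $\nu_i$, and put
$$\epsilon=\sqrt{L/(mn)},\qquad \kappa=m\epsilon\le1 .$$
For each $g\in\mathcal G$, learner $i$ computes
$$F_i(g)=\max_{h\in\mathcal H}\{\hat\mu_i(h)-\kappa\,\hat\nu_i(h\neq g)\}$$
and a maximizer $h_{i,g}$.

**Reports.** Let $[z]$ denote $z$ rounded toward zero to a multiple of $\epsilon$ and then clipped to the interval from $-Q\epsilon$ to $Q\epsilon$. Then
$$|[z]|\le|z|,\qquad |z-[z]|\le\epsilon+z^2/(Q\epsilon).\tag{5}$$
A *report* is a vector $v\in\mathbb R^{\mathcal G}$ of the form
$$v(g)=\Big[\sum_{l=1}^ka_l\,g(z_l)\Big],\qquad a_l\in\mathbb R,\ z_l\in\mathcal X .$$
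Its *size* is the least such $k$. There are finitely many reports.

A distribution over reports is *admissible* if its mean size is at most $2bJ^2$ and $E\,v(g)^2\le Q\epsilon^2$ for every $g$. Let $\mathcal S\subset\mathbb R^{\mathcal G}$ be the set of means of admissible distributions. It is a convex polytope that contains $0$ and is known to all learners.

**Refinement.** For a probability vector $\pi$ on $\mathcal G$, define
$$U_i(\pi)=\max_{\lambda}\min_{s\in\mathcal S}\big\{\langle F_i,\lambda\rangle-\langle s,\lambda-\pi\rangle\big\}
=\min_{s\in\mathcal S}\Big\{\langle s,\pi\rangle+\max_g\,(F_i-s)(g)\Big\}.\tag{6}$$
Here $\lambda$ ranges over probability vectors, and the equality is the minimax theorem. The first form lets a learner move from $\pi$ to $\lambda$, but credits it only with the gain that no error vector in $\mathcal S$ can explain.

> **Report and Refine (RaR)**
>
> 1. Let $n_1=\lceil T/m\rceil$. In the first $2n_1$ slots, each learner uses the scheme with the fewest errors on its own past data. The cover is built in the first $t_0\le n_1$ slots.
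> 2. For $n=n_1,2n_1,4n_1,\dots$ with $2n<T$, do the following after slot $2n$, using the examples of slots $n+1,\dots,2n$.
>    - *Report.* Let $\pi_1$ be uniform on $\mathcal G$. For $r=1,\dots,QL$, the shared coins select a uniformly random learner $i_r$. It finds a minimizer $s_r$ in the second form of $U_{i_r}(\pi_r)$, draws $v_r$ from an admissible distribution with mean $s_r$, and broadcasts $v_r$. All learners set $\pi_{r+1}(g)\propto\pi_r(g)\exp(v_r(g)/(Q\epsilon))$.
>    - *Refine.* Let $\bar\pi$ be the average of $\pi_1,\dots,\pi_{QL}$. Each learner $i$ finds a maximizer $\lambda_i$ in the first form of $U_i(\bar\pi)$. It uses $f_i=\sum_g\lambda_i(g)h_{i,g}$ in slots $2n+1,\dots,\min(4n,T)$.

*Fig. 1. Pseudocode of RaR.*

### A. Analysis of the regret of RaR

Fix an epoch. Let $\xi_i(f)=\hat\mu_i(f)-\mu_i(f)$ be the sampling error of learner $i$, viewed as a linear functional on bounded functions. We split the loss in the epoch using four nonnegative terms:
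$$W=\sup_{h\in\mathcal H}\Big|\frac1M\sum_i\xi_i(h)\Big|,\qquad e_i=\min_{s\in\mathcal S}\max_{g\in\mathcal G}|\xi_i(g)-s(g)|,$$
$$Z_i=\sup_{h,h'\in\mathcal H}\{\xi_i(h)-\xi_i(h')-\kappa\hat\nu_i(h\ne h')\},\qquad \Delta=\max_\pi\bar U(\pi)-\bar U(\bar\pi),$$
where $\bar U=\frac1M\sum_iU_i$. The term $W$ is the error of the pooled sample. The terms $e_i$, $Z_i$ and $\Delta$ are due to compression, local fitting and incomplete optimization, respectively.

**Lemma 1.** For every $h\in\mathcal H$,
$$\bar\mu(h)-\frac1M\sum_i\mu_i(f_i)\le 2W+\Delta+\frac1M\sum_i\big(2e_i+Z_i+\kappa\hat\nu_i(h\ne g_h)\big).$$

*Proof.* The definitions of $F_i$ and $Z_i$ give $\mu_i(h_{i,g})\ge F_i(g)-\xi_i(g)-Z_i$. Let $s\in\mathcal S$ attain $e_i$. Since $\|\lambda_i-\bar\pi\|_1\le2$,
$$\begin{aligned}\mu_i(f_i)&\ge\langle F_i,\lambda_i\rangle-\langle\xi_i,\lambda_i-\bar\pi\rangle-\langle\xi_i,\bar\pi\rangle-Z_i\\
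&\ge\langle F_i,\lambda_i\rangle-\langle s,\lambda_i-\bar\pi\rangle-2e_i-\langle\xi_i,\bar\pi\rangle-Z_i\\
&\ge U_i(\bar\pi)-\langle\xi_i,\bar\pi\rangle-2e_i-Z_i .\end{aligned}$$
The vector $\bar\pi$ is the same for all learners, so the average of $\langle\xi_i,\bar\pi\rangle$ over $i$ is at most $W$.

Taking $\lambda=\pi$ in (6) shows that $U_i(\pi)\ge\langle F_i,\pi\rangle$. With $\pi$ the point mass at $g_h$, this gives
$$\bar U(\bar\pi)+\Delta\ge\frac1M\sum_iF_i(g_h)\ge\bar\mu(h)-W-\frac\kappa M\sum_i\hat\nu_i(h\ne g_h).$$
Combining the two displays proves the lemma. ∎

Lemma 1 uses no relation between the laws $P_i$. The main task is now to show that the sampling error is close to $\mathcal S$. We first show that a scheme can be reconstructed from its values at a few random contexts.

**Lemma 2.** Let $\Gamma_\nu(m)\le\Gamma$ and $1\le j\le J$. There is a random linear map $A_jh=\sum_{l=1}^{k_j}h(z_l)\chi_l$, with $k_j\le bJ2^j$ and bounded functions $\chi_l$, such that for every $h\in\mathcal H$ and $x\in\mathcal X$,
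$$E\|h-A_jh\|_{L^2(\nu)}^2\le4\cdot2^{-j},\qquad E\,(h-A_jh)(x)^2\le10bm^2 .$$

*Proof.* Put $\delta=2^{-j}$ and $D=D_\nu(\delta)\le b2^j$. Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of a subspace that attains $D$. Draw $z_1,z_2,\dots$ independently with density $|\phi|^2/D$ relative to $\nu$. Starting from $\alpha_0=0$, run the Kaczmarz iteration
$$\alpha_l=\alpha_{l-1}+\frac{h(z_l)-\langle\alpha_{l-1},\phi(z_l)\rangle}{|\phi(z_l)|^2}\,\phi(z_l).$$

Let $\langle\alpha^*,\phi\rangle$ be the projection of $h$ on the subspace, and let $r$ be the residual. Then $|\alpha^*|\le1$ and $\|r\|^2\le\delta$. The vector $\alpha_l-\alpha^*$ is the sum of two orthogonal parts. One is the projection of $\alpha_{l-1}-\alpha^*$ on $\phi(z_l)^\perp$, and the other is $r(z_l)\phi(z_l)/|\phi(z_l)|^2$. Therefore
$$E|\alpha_l-\alpha^*|^2\le(1-1/D)\,E|\alpha_{l-1}-\alpha^*|^2+\delta/D .$$
After $k_j=jD$ steps, $E|\alpha_{k_j}-\alpha^*|^2\le e^{-j}+\delta\le2\delta$. In particular, $E|\alpha_{k_j}|^2\le4$.

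Define $A_jh=\langle\alpha_{k_j},\phi\rangle\,\mathbf 1\{|\phi|^2\le D/\delta\}$. It is linear in the values $h(z_l)$. The excluded set has measure at most $\delta$, so $E\|h-A_jh\|^2\le\delta+\delta+2\delta$. At each point, $E(h-A_jh)(x)^2\le2+8D/\delta\le10bm^2$. ∎

**Lemma 3.** $E[e_i]\le4\epsilon$.

*Proof.* Condition on $\mathcal G$ and drop the index $i$. Take the maps of Lemma 2 for $\nu_i$, independently of the data, and let $A_0=0$. These maps are used only in the analysis. Write $E_A$ for the expectation over them.

Fix $g\in\mathcal G$ and $0\le j\le J$. For an example $(x,y)$, regard $y\,(g-A_jg)(x)$ as an element of the Hilbert space of square integrable functions of $A_j$. Its squared norm is at most $10bm^2$, and the mean of its squared norm is at most $4\cdot2^{-j}$.

Apply (F4) with $u=\log(2m(J+1)|\mathcal G|)\le cdJ$, and take a union bound. With probability at least $1-1/m$ over the data, for all $g$ and $j$,
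$$E_A\,\xi(g-A_jg)^2\le c\Big(\frac{2^{-j}u}{n}+\frac{bm^2u^2}{n^2}\Big)\le\frac{2^{-j}L}{n}.\tag{7}$$
The last step uses $n\ge bm^3L$ and the choice of $c_2$.

Fix data for which (7) holds. We build a random vector $w$ as follows. For each $1\le j\le J$, with probability $2^{-j}$ let
$$w(g)=2^j\,\xi(A_jg-A_{j-1}g).$$
With the remaining probability let $w=0$. By the linearity of $\xi$, $w(g)$ is a linear combination of $k_j+k_{j-1}$ values of $g$, with points and coefficients that do not depend on $g$. Hence $v=[w]$ is a report, and its mean size is at most $\sum_j2^{-j}(k_j+k_{j-1})\le2bJ^2$. By (5) and (7),
$$E\,v(g)^2\le E\,w(g)^2\le\sum_{j=1}^J2^j\cdot2\,(2^{-j}+2^{1-j})\frac Ln=Q\epsilon^2 .$$
Thus the law of $v$ is admissible, and $Ev\in\mathcal S$.

The mean of $w(g)$ telescopes to $E_A\xi(A_Jg)$, which is within $\epsilon$ of $\xi(g)$ by (7). By (5), $E|w(g)-v(g)|\le2\epsilon$. So $e\le3\epsilon$ whenever (7) holds.

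When (7) fails we use $0\in\mathcal S$, which gives $e\le\max_g|\xi(g)|$. Hoeffding's inequality gives $E\max_g\xi(g)^2\le c\log(2|\mathcal G|)/n\le L/n$. By Cauchy–Schwarz, this case contributes at most $\sqrt{L/(mn)}=\epsilon$. ∎

The cover has resolution only $1/m$, which is what keeps the cost independent of $T$. The next lemma shows that each learner can fit the finer details alone.

**Lemma 4.** $E[Z_i]\le c\epsilon$.

*Proof.* Drop the index $i$. By (F2), replacing $\hat\nu$ with $\nu$ in $Z$ changes its mean by at most $c\kappa\sqrt{d/n}\le c\epsilon$, since $n\ge dm^2$.

By (F1), $\mathcal H$ has a $1/m$-cover $\mathcal N$ for $\nu$ with $\log|\mathcal N|\le L$. Replace $h$ and $h'$ by their nearest elements of $\mathcal N$. This changes the expression in $Z$ by at most
$$2\kappa/m+2\sup\{|\xi(h)-\xi(h')|:\nu(h\ne h')\le1/m\}.$$
By (F2), the mean of this quantity is at most $c\epsilon$.

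For $g,g'\in\mathcal N$, the variable $y(g-g')(x)$ has variance at most $4\nu(g\ne g')$ and lies within $4$ of its mean. Since $\kappa\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$E\exp\Big(\frac{\kappa n}4\big(\xi(g)-\xi(g')-\kappa\nu(g\ne g')\big)\Big)\le1 .$$
The expected maximum over pairs in $\mathcal N$ is therefore at most $8L/(\kappa n)=8\epsilon$. ∎

**Lemma 5.** $E[\Delta]\le2\epsilon$.

*Proof.* Condition on the data and on $\mathcal G$, and let $\pi^*$ maximize $\bar U$. The second form in (6) shows that each $U_i$ is concave and that
$$U_{i_r}(\pi^*)-U_{i_r}(\pi_r)\le\langle s_r,\pi^*-\pi_r\rangle.$$
Since $|v_r(g)|\le Q\epsilon$, the inequality $e^z\le1+z+z^2$ gives the usual Hedge bound
$$\sum_r\langle v_r,\pi^*-\pi_r\rangle\le Q\epsilon\log|\mathcal G|+\frac1{Q\epsilon}\sum_r\sum_g\pi_r(g)v_r(g)^2 .$$
Given the past, $i_r$ is uniform. Given also $i_r$, the report $v_r$ has mean $s_r$ and second moments at most $Q\epsilon^2$. Take expectations and divide by the number of steps $QL$. Each term on the right becomes at most $\epsilon$. By concavity, the left side becomes at least $E\Delta$. ∎

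It remains to count the bits.

**Lemma 6.** There is a prefix-free code in which each report of size $k$ has length at most $c(1+kd^*L)$.

*Proof.* Only the vector $(g(z))_{g\in\mathcal G}$ of a point $z$ matters. By (F1) applied to the dual class, there are at most $(|\mathcal G|+1)^{d^*}$ such vectors.

Given $k$ of them, a report is determined by comparing each sum $\sum_la_lg(z_l)$ with $\pm\epsilon,\dots,\pm Q\epsilon$. These comparisons are the signs of $H=2Q|\mathcal G|$ affine functions of $a\in\mathbb R^k$. An arrangement of $H$ hyperplanes in $\mathbb R^k$ has at most $\sum_{l\le k}2^l\binom Hl\le(2H+1)^k$ faces. Hence there are at most $\exp(ckd^*L)$ reports of size $k$. Send $k$ in unary, followed by the index of the report. ∎

Together, the lemmas give our first main result.

**Theorem 1.** Let $P_1,\dots,P_M$ be any laws with $\Gamma_{\nu_i}(m)\le\Gamma$ for all $i$, and let $T$ satisfy (3). Then RaR has
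$$E[R(T)^+]\le c\sqrt{dT}\left(\frac1{\sqrt M}+\sqrt{\frac{\log m}{m}}\right),$$
and its cost is at most $c\,d^2d^*\,\Gamma\log^6m$.

*Proof.* We have $\mu^*\le\frac1M\sum_i\sup_h\mu_i(h)$. In a slot $t\le2n_1$, the quantity $\sup_h\mu_i(h)-\mu_i(f_{i,t})$ is nonnegative, and its mean is at most $c\sqrt{d/t}$ by (F2). These slots contribute at most $c\sqrt{dT/m}$.

In an epoch with sample size $n$, apply Lemma 1 to a fixed $h$ with $\bar\mu(h)\ge\mu^*-\epsilon$. Its right side is nonnegative. By (F2), (4) and Lemmas 3–5, its mean is at most $c\sqrt{d/(Mn)}+c\epsilon$. The epoch lasts at most $2n$ slots. Summing over the doubling values of $n$ gives the regret bound.

There are at most $J$ epochs, each with $QL$ reports. By Lemma 6 and admissibility, a report has mean length at most $cbJ^2d^*L$. Including the $t_0$ contexts, the cost is at most $t_0+cJ\cdot QL\cdot bJ^2d^*L\le cd^2d^*\Gamma J^6$. ∎

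**Remark 1.** RaR treats the learners symmetrically. When the streams have the same law, the bound therefore holds for the expected regret of each individual learner.

### B. Computational complexity of RaR

In an epoch, a learner uses its data only to solve $|\mathcal G|=m^{O(d)}$ weighted empirical risk minimization problems. The remaining steps involve linear programs whose dimensions do not depend on $T$. These programs are very large, and we do not claim that RaR is computationally efficient.

## V. A Lower Bound for Every Class and Every Protocol

Fix $\nu$ and $m$, and write $\Gamma=\Gamma_\nu(m)$. Let $\delta=2^{-j}$ attain the maximum in (1), and let $D=D_\nu(\delta)$. Then
$$\Gamma=m\delta D,\qquad m\delta\ge1,\qquad \delta D\ge1/2,\qquad D/\delta\le m\Gamma .$$
Inner products of functions are taken in $L^2(\nu)$. We will hide a weak signal in one of $D$ directions, each of which affects the choice of the best scheme.

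**Lemma 7.** There are $h_0,\dots,h_D\in\mathcal H$ and $\psi=(\psi_1,\dots,\psi_D):\mathcal X\to\mathbb R^D$ such that:

1. $|\psi(x)|^2\le16D/\delta$ for all $x$;
2. $\sum_k\langle f,\psi_k\rangle^2\le\|f\|^2$ for all $f$, or equivalently $E_\nu\psi\psi^\top\preceq I$;
3. $\langle h_k-h_0,\psi_k\rangle\ge\sqrt\delta/2$ for $1\le k\le D$.

*Proof.* Let $h_0=-1$ and $h_1=1$. For $2\le k\le D$, the definition of $D$ provides a scheme $h_k$ at distance more than $\sqrt\delta$ from the span of $h_1,\dots,h_{k-1}$. Let $\phi_1,\dots,\phi_D$ be the Gram–Schmidt orthonormalization of $h_1,\dots,h_D$. Then $\langle h_k-h_0,\phi_k\rangle\ge\sqrt\delta$ for all $k$.

Put $\psi=\phi\,\mathbf 1\{|\phi|^2\le16D/\delta\}$. The first claim is immediate, and the second is Bessel's inequality. The excluded set has measure at most $\delta/16$, so truncation changes $\langle h_k-h_0,\phi_k\rangle$ by at most $2\sqrt{\delta/16}=\sqrt\delta/2$. ∎

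The next lemma says that a statement about one learner's labels cannot be informative about many directions at once.

**Lemma 8.** Let $y$ be uniform on $\{-1,1\}^T$. Let $S=Ay\in\mathbb R^D$, where $\|A\|_{\rm op}^2\le2\tau$ and $\tau\le1/4$, and put $\Lambda_k=e^{S_k}/Ee^{S_k}$. Then $\operatorname{Var}\Lambda_k\le8\tau$. Moreover, $\Lambda_k-1=u_k+w_k$, where $Ew_k^2\le e^{2-1/(4\tau)}$ and
$$\sum_kE[u_k\mid\mathcal A]^2\le c\tau\log\frac1{P(\mathcal A)}\quad\text{for every nonempty event }\mathcal A .$$

*Proof.* We have $1\le Ee^{\beta S_k}\le e^{\beta^2\tau}$ for all real $\beta$. Thus $\operatorname{Var}\Lambda_k\le e^{4\tau}-1\le8\tau$.

Let $\varphi(z)=e^z$ for $z\le1$ and $\varphi(z)=ez$ for $z>1$. This function is convex and $e$-Lipschitz, and $0\le\varphi(z)\le e^z$. Let $u_k$ be the centered version of $\varphi(S_k)/Ee^{S_k}$, and let $w_k=\Lambda_k-1-u_k$. With $\beta=1/(2\tau)\ge2$,
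$$Ew_k^2\le E\big[e^{2S_k}\mathbf 1\{S_k>1\}\big]\le e^{2-\beta}Ee^{\beta S_k}\le e^{2-1/(4\tau)} .$$

For a unit vector $z$, split $\langle z,u\rangle$ according to the signs of the $z_k$. This writes it as a difference of two centered, convex, $e\sqrt{2\tau}$-Lipschitz functions of $y$. By (F5) and Cauchy–Schwarz, $Ee^{\beta\langle z,u\rangle}\le e^{c\tau\beta^2}$ for all $\beta$. Jensen's inequality then gives
$$P(\mathcal A)\exp\big(\beta E[\langle z,u\rangle\mid\mathcal A]\big)\le e^{c\tau\beta^2}.$$
Optimizing over $\beta$ and $z$ completes the proof. ∎

**Theorem 2.** There are absolute constants $c_3,c_4>0$ with the following property. Let $T\ge c_3m\Gamma\log(M\Gamma)$. Consider any protocol that sends at most $\Gamma=\Gamma_\nu(m)$ bits in expectation whenever all streams share a law with marginal $\nu$. Then for some such law,
$$E[R(T)^+]\ge c_4\sqrt{\frac{T}{m\log M}} .$$
This holds even if all contexts are shared for free and the learners may use rules outside $\mathcal H$.

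*Proof.* Let $K$ be a large absolute constant, and put
$$\tau=\frac1{Km\delta\log M},\qquad a=\sqrt{\tau/T}.$$
Under $P_0$, all labels are fair coins. For $k\le D$ and $\sigma=\pm1$, under $P_{k,\sigma}$ a label has conditional mean $\sigma\tanh(a\psi_k(x))$. Contexts always have law $\nu$.

*Step 1: the structure of a transcript.* Let $\Omega_0$ be the event that
$$\Big\|\sum_t\psi(x_i(t))\psi(x_i(t))^\top\Big\|_{\rm op}\le2T\quad\text{for all }i.$$
By Lemma 7 and (F6), $P_0(\Omega_0)\ge0.9$ when $c_3$ is large.

Let $\mathcal F_0$ be generated by all contexts and all coins, shared or private. Let $\mathcal F$ be generated by $\mathcal F_0$ and the transcript. Given $\mathcal F_0$, the label vectors that produce a given transcript form a product set $\mathcal A_1\times\dots\times\mathcal A_M$. So under $P_0$, given $\mathcal F$, the learners' label vectors are independent and uniform on the sets $\mathcal A_i$.

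The transcripts are prefix-free, so their entropy is at most their mean length. With $P$ the uniform measure, this reads
$$E_0\sum_i\log\frac1{P(\mathcal A_i)}\le\Gamma.\tag{8}$$

Let $\Lambda_i$ be the likelihood ratio of learner $i$'s labels under $P_{k,\sigma}$ relative to $P_0$. We suppress $k$ and $\sigma$ in the notation. On $\Omega_0$, it has the form in Lemma 8 with $S_k=\sigma a\sum_ty_i(t)\psi_k(x_i(t))$. Put $\ell_i=E_0[\Lambda_i\mid\mathcal F]$. By conditional independence, the likelihood ratio on $\mathcal F$ is $\prod_i\ell_i$, and $E_0[\ell_i\ell_{i'}\mid\mathcal F_0]=1$ for $i\ne i'$.

*Step 2: the transcript does not detect the signal.* Let $k$ be uniform and independent of everything else, and fix $\sigma$. Given $\mathcal F_0$, the variables $\ell_i-1$ are centered and uncorrelated. Lemma 8, (8) and Jensen's inequality give
$$E_0\Big[\mathbf 1_{\Omega_0}\Big(\sum_i(\ell_i-1)\Big)^2\Big]=E_0\Big[\mathbf 1_{\Omega_0}\sum_i(\ell_i-1)^2\Big]\le\frac{c\tau\Gamma}{D}+2Me^{2-1/(4\tau)} .\tag{9}$$
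The right side is at most $c/K+2e^2M^{1-K/4}$. This tends to zero as $K\to\infty$, uniformly in $M\ge2$.

*Step 3: a learner's own labels add little.* Let $X_i=\frac1T\sum_t\langle f_{i,t},\psi_k\rangle$ and $\bar X=\frac1M\sum_iX_i$. Given $\mathcal F$, $X_i$ depends only on the labels of learner $i$. Hence
$$E_{k,\sigma}[X_i\mid\mathcal F]-E_0[X_i\mid\mathcal F]=E_0[(\Lambda_i-\ell_i)X_i\mid\mathcal F]/\ell_i .\tag{10}$$
Let $Y=\frac1M\sum_i|E_0[(\Lambda_i-\ell_i)X_i\mid\mathcal F]|$. Averaged over $k$, we have $E_0X_i^2\le1/D$ by Lemma 7. Cauchy–Schwarz and Lemma 8 give
$$E_0[\mathbf 1_{\Omega_0}Y]\le\sqrt{8\tau/D}\le4\sqrt{\tau\delta}.\tag{11}$$

*Step 4: one of the two signs has large regret.* Take $K$ large. By (9), (11) and Markov's inequality, there are a fixed $k$ and an event $\mathcal E\in\mathcal F$ with $P_0(\mathcal E)\ge1/2$ on which, for both signs,
$$\sum_i(\ell_i-1)^2\le\frac14,\qquad\Big|\sum_i(\ell_i-1)\Big|\le\frac12,\qquad Y\le\frac{\sqrt\delta}{32}.$$
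On $\mathcal E$ every $\ell_i$ is at least $1/2$. So $\log\ell_i\ge(\ell_i-1)-(\ell_i-1)^2$, and $\prod_i\ell_i\ge e^{-3/4}$. By (10), on $\mathcal E$ we also have
$$\big|E_{k,+}[\bar X\mid\mathcal F]-E_{k,-}[\bar X\mid\mathcal F]\big|\le\sqrt\delta/8 .$$
Since $|\tanh z-z|\le|z|^3/3$, Lemma 7 and the bound on $T$ give
$$\|\tanh(a\psi_k)-a\psi_k\|_{L^1(\nu)}\le\tfrac43a^3\sqrt{D/\delta}\le a\sqrt\delta/32 .$$

Compare the learners with $h_k$ under $P_{k,+}$ and with $h_0$ under $P_{k,-}$. In the four resulting inner products, replace $\tanh(a\psi_k)$ by $a\psi_k$. On $\mathcal E$ this yields
$$\sum_\sigma E_{k,\sigma}[R(T)\mid\mathcal F]\ge\frac{Ta}2\Big(\langle h_k-h_0,\psi_k\rangle-\frac{\sqrt\delta}8-\frac{\sqrt\delta}8\Big)\ge\frac{Ta\sqrt\delta}8 .$$
Jensen's inequality and a change of measure on $\mathcal F$ now give
$$\sum_\sigma E_{k,\sigma}[R(T)^+]\ge e^{-3/4}P_0(\mathcal E)\frac{Ta\sqrt\delta}{8}\ge\frac{e^{-3/4}}{16}\sqrt{\frac T{Km\log M}} .$$
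One of the two signs satisfies the claim. ∎

For $m\le M$, Theorems 1 and 2 match up to a factor $O(\sqrt d\log M)$ in the regret and $O(d^2d^*\log^6m)$ in the cost. This holds for each $\nu$ separately. It therefore holds for any family of context distributions, with $\Gamma(m)=\sup_\nu\Gamma_\nu(m)$. Up to these factors, heterogeneous streams cost no more than identical ones.

**Remark 2.** Theorem 2 needs some lower bound on $T$. If $MT\le\Gamma$, the learners can broadcast all of their labels.

## VI. Results for Specific Classes

In this section $\tilde O$ and $\tilde\Theta$ hide powers of $\log M$ and constants that depend on the class. They hide nothing that depends on $T$.

**Corollary 1 (all VC classes).** For any streams and any $T\ge(cM\log M)^{d+4}$, regret $c\sqrt{dT/M}$ is attained at cost at most $(cM\log M)^d\log^6M$.

*Proof.* Apply Theorem 1 with $m$ a power of two between $2M\log M$ and $4M\log M$. Use (2) and $d^*<2^{d+1}$. ∎

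This is the centralized minimax rate, up to an absolute constant. The next result shows that the exponent in the cost must grow with the dimension, even for linear classifiers.

**Corollary 2 (linear classifiers).** Let $\mathcal H$ be the halfspaces of $\mathbb R^p$, and let $T\ge c_pM^{p+4}$ for a sufficiently large $c_p$. The minimax regret over protocols of cost at most $C\ge1$ is
$$\tilde\Theta\left(\sqrt{\frac{T}{\min\{M,\;C^{1/p}\}}}\right).$$
The lower bound holds for identically distributed streams with contexts uniform on $[0,1]^p$.

*Proof.* Below, $c_p$ denotes positive constants that depend only on $p$. By (F1), $\Gamma_\nu(m)=O(m^p)$ for every $\nu$. We show that $D_\nu(\delta)\ge c_p\delta^{-p}$ for uniform $\nu$. This order of the widths is known [24], and we include a short proof.

Fix a nonzero smooth function $u$ that has integral zero and is supported in the open unit cube. For an integer $q\ge1$, let $V_q$ be the span of the $q^p$ disjointly supported functions $u(qx-z)$, $z\in\{0,\dots,q-1\}^p$. Every $f\in V_q$ has integral zero and satisfies $\|\nabla f\|=c_pq\|f\|$.

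Let $h(x)=\operatorname{sign}(\langle\theta,x\rangle-t)$, with $\theta$ uniform on the unit sphere and $t$ uniform on $[-\sqrt p,\sqrt p]$. The function $t\mapsto\langle h,f\rangle$ vanishes outside this interval. Its Fourier transform at $s$ has modulus $2|\hat f(s\theta)|/|s|$. Plancherel's theorem and polar coordinates give
$$E\langle h,f\rangle^2=c_p\int|\hat f(\omega)|^2|\omega|^{-p-1}d\omega\ge c_pq^{-p-1}\|f\|^2 .$$
The last step is Jensen's inequality for the convex function $r^{-(p+1)/2}$ of $r=|\omega|^2$.

If $\dim V\le q^p/2$, then $\dim(V_q\cap V^\perp)\ge q^p/2$. Summing over an orthonormal basis of this intersection gives $E\operatorname{dist}(h,V)^2\ge c_p/q$. This proves the claim, and so $\Gamma_\nu(m)=\Theta(m^p)$.

For the upper bound, use Theorem 1 with the largest power of two $m\le M$ that the budget allows. If there is none, do not communicate. For the lower bound when $C\le M^p$, use Theorem 2 with the least $m$ such that $\Gamma_\nu(m)\ge C$. For larger $C$, use the bound $c\sqrt{T/M}$ from Section III-B. ∎

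To identify the cheap classes, we restate (1) in terms of kernels. Consider a finite-dimensional feature map $\Phi$ and vectors $w_h$ such that $\|h-\langle w_h,\Phi\rangle\|^2\le1/m$ for all $h\in\mathcal H$. Let $B_\nu(m)$ be the infimum of $E_\nu|\Phi|^2\cdot\sup_h|w_h|^2$ over all such choices.

**Lemma 9.** For $m=2^J$, we have $B_\nu(m)/(12J^2)\le\Gamma_\nu(m)/m\le4B_\nu(4m)$.

*Proof.* Take a feature map with error $1/(4m)$ and value $B$. Keeping its top $k$ principal components changes each $\langle w_h,\Phi\rangle$ by at most $B/(k+1)$ in squared norm. For $\delta\ge1/m$, the choice $k=\lfloor4B/\delta\rfloor$ leaves total distance at most $\sqrt\delta$. So $D_\nu(\delta)\le4B/\delta$, which proves the second inequality.

For the first, let $b=\Gamma_\nu(m)/m$. Let $h^{(j)}$ be the projection of $h$ on a subspace that attains $D_\nu(2^{-j})$, and let $h^{(0)}=0$. The difference $h^{(j)}-h^{(j-1)}$ has squared norm at most $6\cdot2^{-j}$. It lies in a fixed space of dimension at most $2b2^j$. Concatenate orthonormal bases of these $J$ spaces, scaling the $j$th by $2^{-j/2}$. The resulting map has $E|\Phi|^2\le2bJ$ and represents $h^{(J)}$ with $|w_h|^2\le6J$. ∎

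Thus the communication needed per learner is essentially the squared norm with which the best kernel can approximate the class, even though the learners are free to use any method.

**Corollary 3 (decision trees).** Let $\mathcal H$ be the axis-parallel decision trees on $\mathbb R^p$ with at most $s$ leaves, for fixed $p$ and $s$. Then $\Gamma_\nu(m)=O(m\log^{2p}m)$ for every $\nu$. Hence, for large $T$, the centralized regret is attained at cost $\tilde O(M)$.

*Proof.* Cut each axis into $q=O(sm)$ consecutive intervals, with $q$ a power of two and empty intervals allowed. We can arrange that each interval is a single point or has marginal mass at most $1/(16sm)$. Moving every threshold to an end of its interval changes a tree on a set of mass at most $1/(16m)$. The change in squared norm is therefore at most $1/(4m)$.

Each leaf is then a disjoint union of at most $(2\log_2q)^p$ dyadic boxes of this grid. Each context lies in $(1+\log_2q)^p$ dyadic boxes. Taking their indicators as features gives $B_\nu(4m)=O(\log^{2p}m)$. Now apply Lemma 9, and Theorem 1 with $m$ as in Corollary 1. ∎

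By (2) and Theorem 2, this cost is optimal up to logarithmic factors.

## VII. Conclusion

We characterized the trade-off between regret and communication in distributed online classification, for every VC class and every context distribution. On long streams, the centralized regret can be reached at a cost that does not depend on the amount of data, and the Kolmogorov widths of the class determine that cost. The bounds are tight up to logarithmic factors for each fixed class. Their exact dependence on $d$ and $d^*$, the trade-off for short horizons, and the corresponding question under bandit feedback are not settled here.

## Appendix: Standard Results

**(F1)** [25], [26]. A class of VC dimension $d$ induces at most $(n+1)^d$ labelings on $n$ points, and at most $(en/d)^d$ if $n\ge d$. Its dual VC dimension is less than $2^{d+1}$. For every $\nu$ and $0<\rho\le1$, it has a $\rho$-cover of size at most $(c/\rho)^d$ in the distance $\nu(h\ne h')$. For halfspaces in $\mathbb R^p$, the size is at most $c_p\rho^{-p}$.

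**(F2)** [27], [28]. For $n$ independent examples, not necessarily identically distributed, the expected supremum over $h\in\mathcal H$ of the absolute deviation of $\frac1n\sum_ty_th(x_t)$ from its mean is at most $c\sqrt{d/n}$. The same holds for the functions $\mathbf 1\{h\ne h'\}$. For i.i.d. examples, with $\xi$ the sampling error,
$$E\sup_{\nu(h\ne h')\le\rho}|\xi(h)-\xi(h')|\le c\sqrt{\frac{d\rho\log(e/\rho)}n}+\frac{cd\log(e/\rho)}n .$$

**(F3)** [29]. For $n\ge d$ i.i.d. contexts from $\nu$, the expected supremum of $\nu(h\ne h')$ over pairs in $\mathcal H$ that agree on them is at most $cd\log(en/d)/n$.

**(F4)** [30]. Let $X_1,\dots,X_n$ be i.i.d. in a separable Hilbert space, with $\|X_1\|\le B$ and $E\|X_1\|^2\le\sigma^2$. With probability at least $1-2e^{-u}$, their average is within $c(\sigma\sqrt{u/n}+Bu/n)$ of its mean.

**(F5)** [31]. If $F:\mathbb R^T\to\mathbb R$ is convex and $1$-Lipschitz, and $y$ is uniform on $\{-1,1\}^T$, then $Ee^{\beta(F(y)-EF(y))}\le e^{c\beta^2}$ for all real $\beta$.

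**(F6)** [32]. Let $X_1,\dots,X_T$ be independent positive semidefinite $D\times D$ matrices with $\|X_t\|_{\rm op}\le B$ and $EX_t\preceq I$. Then $P(\|\sum_tX_t\|_{\rm op}>2T)\le D(e/4)^{T/B}$.
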